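\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ob}{\overline{\Omega}}

\title{Maximum principles for the density in a mean-field game\\ with a state-independent cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can crowd-averse players form a crowd denser than the one they started in? We study this for the second-order mean-field game with quadratic Hamiltonian, reflecting boundary, zero terminal cost, and a smooth running cost $F(m)$ with $F'>0$. On a smooth bounded convex domain of unit volume, and for $M>1$, the bound $m\le M$ is preserved for all initial densities if and only if $F$ is concave on $[0,M]$. This is also exactly the case in which the averaged costs of those games are unaffected by the values of $F$ above $M$. Without concavity, we prove on convex domains that $F(m)\le 2F(C_dM)-F(M)$, where $C_d$ depends only on the dimension. The estimate is uniform in the horizon and the viscosity. On suitable non-convex domains, in contrast, a nearly uniform population becomes arbitrarily dense.
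\end{abstract}

\section{Introduction}

Fix $T>0$ and a smooth bounded domain $\Omega\subset\bbR^d$ with $|\Omega|=1$ and outer normal $\nu$. The value function $u$ and the population density $m$ of our mean-field game (MFG) solve
\begin{equation}\label{EQ:MFG}
\left\{\begin{array}{ll}
-\partial_t u-\Delta u+\frac12|\nabla u|^2=F(m) & \text{in }\Omega\times(0,T),\\
\partial_t m-\Delta m-\nabla\cdot(m\nabla u)=0 & \text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu m=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,T)=0,\quad m(\cdot,0)=m_0 & \text{in }\Omega.
\end{array}\right.
\end{equation}
Ren, Soedjak, Wang and Zhai~\cite{RSWZ} attached to this system the measurement map
\begin{equation}\label{EQ:Data}
\cM_F:m_0\mapsto(V,W):=\Big(\int_\Omega u(x,0)\,dx,\ \int_\Omega u(x,0)m_0(x)\,dx\Big).
\end{equation}
They proved that an entire function $F$ with $F'(1)>0$ is determined by the values of $\cM_F$ on probability densities close to $1$.

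Their conclusion covers all values of $m$ because of analytic continuation. The measurements themselves involve $F$ only at densities that occur during the game. We ask which densities these are. \emph{If $m_0\le M$, must $m$ stay below $M$? Can measurements with $m_0\le M$ feel the cost of crowds denser than $M$?} The model has no preferred location and no terminal target, so for increasing $F$ one might expect that players never gather. We show that this depends on the second derivative of $F$ and on the shape of $\Omega$.

Uniqueness theorems for inverse MFG problems commonly assume analyticity in $m$, which avoids the question; see~\cite{LMZ,LZ,LLZ,RSWZ}. The closest earlier results concern \emph{first-order} games. There, displacement convexity bounds the density by its values at the two ends of the time interval, for every increasing $F$. This was shown by Gomes and Seneci~\cite{GS} on the torus, together with a lower bound in dimension one, and by Lavenant and Santambrogio~\cite{LS} on convex domains, following earlier work of P.-L.~Lions. The case of a free final density is discussed in~\cite[Section~1.1]{LS}; see also Porretta~\cite{Po}. For second-order games with quadratic Hamiltonian, solutions have been constructed through the Hopf--Cole transform~\cite{CLLP,Gu}. Cirant and Porretta~\cite{CP} obtain density bounds independent of $T$ under growth restrictions on the Hamiltonian or the coupling, with constants that depend on the viscosity. We are not aware of an earlier maximum principle for the density of~\eqref{EQ:MFG}, or of an earlier pointwise bound that is uniform in the viscosity.

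We fix $\alpha\in(0,1)$, put $Q:=\Ob\times[0,T]$, and use the following classes.

\begin{definition}
A cost $F$ is \emph{admissible} if $F\in C^\infty([0,\infty))$ and $F'>0$. We write $\cP$ for the set of $m_0\in C^{2+\alpha}(\Ob)$ with $m_0>0$ on $\Ob$, $\partial_\nu m_0=0$ and $\int_\Omega m_0=1$, and we set $\cP_M:=\{m_0\in\cP:m_0\le M\}$. A \emph{solution} of~\eqref{EQ:MFG} is a classical solution with $u,m\in C^{2+\alpha,1+\alpha/2}(Q)$.
\end{definition}

Neither analyticity nor a growth condition is imposed. By linear parabolic theory~\cite{Li}, a solution has $m>0$ on $Q$, has $m(\cdot,t)\in\cP$ for all $t$, and is smooth on $\Ob\times(0,T)$.

\begin{theorem}\label{THM:Exist}
Let $F$ be admissible and $m_0\in\cP$. Then~\eqref{EQ:MFG} has at most one solution. A solution exists if $F$ is bounded or if $\Omega$ is convex.
\end{theorem}

Uniqueness is the monotonicity argument of Lasry and Lions~\cite{LL}. Existence for bounded $F$ is also standard, and we recall the estimates because we use them later. The function $\varphi=e^{-u/2}$ solves
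\begin{equation}\label{EQ:phi}
-\partial_t\varphi-\Delta\varphi+\tfrac12F(m)\varphi=0,\qquad \partial_\nu\varphi=0,\qquad\varphi(\cdot,T)=1.
\end{equation}
A bound on $F(m)$ therefore bounds $\varphi$ away from zero and in every $W^{2,1}_p$, $p<\infty$. This bounds $\nabla u$, and then $m$, in a H\"older space. Schauder's fixed point theorem and the Schauder estimates give a solution, and its norm stays bounded when $m_0$ ranges over a bounded subset of $C^{2+\alpha}(\Ob)$. Unbounded costs on convex domains are treated at the end of Section~\ref{SEC:General}.

Section~\ref{SEC:Results} states the results and compares them with the first-order theory. Section~\ref{SEC:Proofs} contains the proofs, and Section~\ref{SEC:Conclusion} lists what remains open.

\section{The range of the density}\label{SEC:Results}

On convex domains, our two questions have the same answer.

\begin{theorem}\label{THM:Max}
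Let $\Omega$ be convex, $T>0$, $F$ admissible and $M>1$. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ is concave on $[0,M]$.
\item[(ii)] For every $m_0\in\cP_M$, the solution of~\eqref{EQ:MFG} satisfies $m\le M$ on $Q$.
\item[(iii)] Every admissible $\widetilde F$ that agrees with $F$ on $[0,M]$ satisfies $\cM_{\widetilde F}=\cM_F$ on $\cP_M$.
\end{itemize}
If they hold, then $t\mapsto\max_{\Ob}m(\cdot,t)$ is nonincreasing for every $m_0\in\cP_M$.
\end{theorem}

For example, the maximum of the density never increases when $F(m)=m$. It increases for some $m_0$ when $F(m)=m+m^2$, on every convex domain and for every horizon. The next theorem limits the size of the increase.

\begin{theorem}\label{THM:General}
Let $\Omega$ be convex, $F$ admissible, $m_0\in\cP$ and $M=\max m_0$. With $C_d:=2^{d+1}e^{2d}$, the solution of~\eqref{EQ:MFG} satisfies
\begin{equation}\label{EQ:General}
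F(m)\le 2F(C_dM)-F(M)\qquad\text{on }Q.
\end{equation}
If $z\mapsto zF'(z)$ is nondecreasing, in particular if $F$ is convex, then $m\le C_d^2M$ on $Q$.
\end{theorem}

On an interval we can also decide when the minimum is preserved.

\begin{theorem}\label{THM:Min}
Let $d=1$, $T>0$, and let $F$ be admissible. Then $\min_Qm=\min m_0$ for all $m_0\in\cP$ if and only if $F$ is convex. Consequently, $\min m_0\le m\le\max m_0$ for all $m_0\in\cP$ if and only if $F$ is affine.
\end{theorem}

Finally, the upper bounds fail without convexity of the domain, even if their constants are enlarged.

\begin{theorem}\label{THM:Neck}
Let $d\ge2$, let $F$ be admissible, and let $\delta>0$ and $K>1$. There are a smooth domain $\Omega$ of unit volume diffeomorphic to a ball, a horizon $T$, and $m_0\in\cP$ with $\|m_0-1\|_{C^{2+\alpha}}\le\delta$, such that every solution of~\eqref{EQ:MFG} has $\max_Qm>K$.
\end{theorem}

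A solution exists here whenever $F$ is bounded, for instance for the concave cost $m/(1+m)$.

We make three comments. First, Theorems~\ref{THM:Max}--\ref{THM:Min} hold unchanged if $\Delta$ is replaced by $\gamma\Delta$ in both equations, for any $\gamma>0$. Indeed, $(u/\gamma,m)(x,t/\gamma)$ then solves~\eqref{EQ:MFG} with cost $F/\gamma^2$ and horizon $\gamma T$, and the statements are invariant under this change. For every unbounded admissible $F$ and convex $\Omega$, \eqref{EQ:General} thus gives an $L^\infty$ bound on $m$ that is independent of $\gamma$, $T$ and $\Omega$.

Second, the first-order bounds of~\cite{GS,LS} involve no condition on $F''$. The concavity condition is therefore an effect of the noise, and it is present at every positive viscosity. Theorem~\ref{THM:General} shows how much of the first-order bound survives without it.

Third, our proofs do not use displacement convexity. We estimate Laplacians pointwise, in the spirit of Aronson and B\'enilan~\cite{AB} and Li and Yau~\cite{LY}. The main observation is that the pairs
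\[
\big(m,\ F(m)+2\Delta u\big)\qquad\text{and}\qquad\big(F(m)-\Delta(u+2\log m),\ F(m)+\Delta u\big)
\]
satisfy cooperative systems of inequalities, with one component running forward in time and the other backward. The first system requires $F''\le0$. The second requires only $F'\ge0$.

\section{Proofs of Theorems~\ref{THM:Max}--\ref{THM:Neck}}\label{SEC:Proofs}

The domain is convex until Section~\ref{SEC:Neck}. Adding a constant to $F$ changes $u$ by a function of $t$ and leaves $m$ unchanged, so we may normalize one value of $F$ when estimating $m$. We write $m^*:=\max_Qm$, and $e^{t\Delta}$ denotes the Neumann heat semigroup. We use three standard facts.
\begin{itemize}
\item[(A)] If $f\in C^2(\Ob)$ and $\partial_\nu f=0$, then $\partial_\nu|\nabla f|^2\le0$. This is where convexity enters.
\item[(B)] If $f\in C^2(\Ob)$ and $\partial_\nu f\le0$, then $\nabla f=0$ and $\Delta f\le0$ at every maximum point of $f$, including those on $\partial\Omega$.
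\item[(C)] Let $f$ be continuous on $\Ob\times[t_1,t_2]$ and smooth for $t_1<t<t_2$, with $\partial_\nu f\le0$ and $f(\cdot,t_1)\le0$. Suppose that $\partial_tf-\Delta f-b\cdot\nabla f\le Cf$ wherever $f>0$, with $b$ bounded. Then $f\le0$. The same holds with time reversed.
\end{itemize}

\subsection{Three differential identities}

Let $\rho:=\log m$ and $v:=u+2\rho$. Thus $m=\varphi\psi$ with $\varphi=e^{-u/2}$ and $\psi=e^{v/2}$, which is the Hopf--Cole factorization used in~\cite{CLLP,Gu}. Substitution in~\eqref{EQ:MFG} gives
\begin{equation}\label{EQ:v}
\partial_tv-\Delta v-\tfrac12|\nabla v|^2=-F(m),\qquad \partial_tm=-\Delta m+\nabla\cdot(m\nabla v).
\end{equation}
Define
\[
\cL^-:=-\partial_t-\Delta+\nabla u\cdot\nabla,\qquad \cL^+:=\partial_t-\Delta-\nabla v\cdot\nabla,\qquad\kappa:=\tfrac12mF'(m)>0,
\]
\[
P:=F(m)+\Delta u,\qquad R:=F(m)-\Delta v,\qquad Y:=F(m)+2\Delta u.
\]
The functions $P,R,Y$ are continuous on $Q$, and
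\begin{equation}\label{EQ:PR}
P+R=2F(m)-2\Delta\rho,\qquad P-R=2(\Delta u+\Delta\rho)=2(\Delta v-\Delta\rho).
\end{equation}

\begin{lemma}\label{LEM:Id}
For $0<t<T$ we have
\begin{align}
\cL^-P&=-|D^2u|^2-2\kappa|\nabla\rho|^2+\kappa(R-P),\label{EQ:P}\\
\cL^+R&=-|D^2v|^2-2\kappa|\nabla\rho|^2+\kappa(P-R),\label{EQ:R}\\
\cL^-Y&=-2|D^2u|^2+F''(m)|\nabla m|^2+\kappa(F(m)-Y).\label{EQ:Y}
\end{align}
The normal derivatives of $P$, $R$ and $Y$ are nonpositive, and they vanish if $d=1$.
\end{lemma}

\begin{proof}
Taking the Laplacian of the equations for $u$ and $v$ gives
\begin{align*}
\cL^-(\Delta u)&=-|D^2u|^2+F'\Delta m+F''|\nabla m|^2,\\
\cL^+(-\Delta v)&=-|D^2v|^2+F'\Delta m+F''|\nabla m|^2.
\end{align*}
The two forms of the equation for $m$ give
\begin{align*}
\cL^-F(m)&=-F'\,(2\Delta m+m\Delta u)-F''|\nabla m|^2,\\
\cL^+F(m)&=-F'\,(2\Delta m-m\Delta v)-F''|\nabla m|^2.
\end{align*}
In $\cL^-Y$ the terms with $\Delta m$ cancel, and $mF'\Delta u=\kappa(Y-F(m))$. This is~\eqref{EQ:Y}. In $\cL^-P$ and $\cL^+R$ the terms with $F''$ cancel. Inserting $\Delta m=m(\Delta\rho+|\nabla\rho|^2)$ and~\eqref{EQ:PR} gives~\eqref{EQ:P} and~\eqref{EQ:R}.

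On the boundary, $u$, $v$ and $F(m)$ have zero normal derivative. Applying $\partial_\nu$ to the equations for $u$ and $v$ gives
\[
\partial_\nu\Delta u=\tfrac12\partial_\nu|\nabla u|^2,\qquad\partial_\nu(-\Delta v)=\tfrac12\partial_\nu|\nabla v|^2.
\]
Both are nonpositive by (A). If $d=1$ they vanish, since the gradients vanish at the endpoints.
\end{proof}

\subsection{General increasing costs}\label{SEC:General}

We prove Theorem~\ref{THM:General} as an a priori estimate for an arbitrary solution. Let
\[
\Theta(t):=\max_{\Ob}R(\cdot,t),\qquad m_h^*:=\max_{\Ob\times[0,h]}m.
\]

\begin{lemma}\label{LEM:Future}
For $0\le s<T$, the functions $P$, $R$ and $F(m)$ are at most $\Theta(s)$ on $\Ob\times[s,T]$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the maximum of $\max(P,R)$ on $\Ob\times[s,T]$, and suppose that $\Lambda>\Theta(s)$. With $C=\max_Q\kappa$, equation~\eqref{EQ:R} gives $\cL^+R\le C(\Lambda-R)$. By (C),
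\[
\Lambda-R\ge\varepsilon:=(\Lambda-\Theta(s))e^{-CT}>0\qquad\text{on }\Ob\times[s,T].
\]
At time $T$ we have $u=0$, so $P=F(m)$ and $P-R=2\Delta\rho$. A maximum point of $P(\cdot,T)$ is a maximum point of $\rho(\cdot,T)$, so (B) gives $P\le R$ there. Hence $P(\cdot,T)\le\Lambda-\varepsilon$. By~\eqref{EQ:P} we have $\cL^-P\le\kappa(\Lambda-\varepsilon-P)$, and (C) gives $P\le\Lambda-\varepsilon$ on $\Ob\times[s,T]$. This contradicts the definition of $\Lambda$. Therefore $P,R\le\Theta(s)$.

For $t\ge s$, at a maximum point of $m(\cdot,t)$, (B) and~\eqref{EQ:PR} give $F(m)\le\frac12(P+R)\le\Theta(s)$.
\end{proof}

The next estimate is of Li--Yau type. Its constant does not involve $F$.

\begin{lemma}\label{LEM:LY}
For $0<h<T$ we have $\Theta(h)\le F(m_h^*)+d/h$. Consequently,
\begin{equation}\label{EQ:LY}
F(m^*)\le F(m_h^*)+\frac dh.
\end{equation}
\end{lemma}

\begin{proof}
Fix $d'>d$. The function $R-F(m_h^*)-d'/t$ is negative for small $t$. Suppose that it first reaches zero at $(x_0,t_0)$ with $t_0\le h$. By (B), $\cL^+R\ge-d'/t_0^2$ at this point. At the same point, $P\le\Theta(t_0)=R$ by Lemma~\ref{LEM:Future}, and $-\Delta v=R-F(m)\ge d'/t_0$. So~\eqref{EQ:R} gives
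\[
\cL^+R\le-\frac{(\Delta v)^2}{d}\le-\frac{(d')^2}{d\,t_0^2}<-\frac{d'}{t_0^2},
\]
a contradiction. Letting $d'\downarrow d$ proves the first claim. Since $F(m)\le\Theta(h)$ for $t\ge h$, we obtain~\eqref{EQ:LY}.
\end{proof}

Thus it suffices to bound the density for a short time. We do this without using any derivative of $m_0$.

\begin{lemma}\label{LEM:Short}
Let $M=\max m_0$ and $g:=F(m^*)-F(M)\ge0$. Then $m(x,t)\le2^{d+1}e^{gt}M$ on $Q$.
\end{lemma}

\begin{proof}
Normalize $F(M)=0$. Then $F(m)\le g$ everywhere, and $F(m)\ge0$ where $m\ge M$. Fix $t_0\in(0,T)$ and put $\tau:=\min(2t_0,T)$. For $0\le t\le\tau$ define
\[
\varphi^0(t):=e^{(\tau-t)\Delta}\varphi(\tau),\qquad u^0:=-2\log\varphi^0,\qquad n:=\varphi^0\psi>0,\qquad w:=m-n.
\]
We bound $n(\cdot,t_0)$ going forward from time $0$, and $w(\cdot,t_0)$ going backward from time $\tau$. Since $\partial_t\psi=\Delta\psi-\frac12F(m)\psi$, we have
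\[
\partial_tn=\nabla\cdot(\varphi^0\nabla\psi-\psi\nabla\varphi^0)-\tfrac12F(m)n.
\]
The vector field in parentheses equals both $\nabla n+n\nabla u^0$ and $-\nabla n+n\nabla v$. Together with~\eqref{EQ:v}, this gives
\begin{align}
\partial_tn-\Delta n-\nabla u^0\cdot\nabla n&=n\Delta u^0-\tfrac12F(m)n,\label{EQ:n}\\
-\partial_tw-\Delta w+\nabla v\cdot\nabla w&=-w\Delta v-\tfrac12F(m)n.\label{EQ:w}
\end{align}
Both $n$ and $w$ satisfy the Neumann condition.

\emph{The bound on $n$.} From~\eqref{EQ:phi} and $F(m)\le g$ we get $\varphi\ge e^{-g(\tau-t)/2}\varphi^0$. Hence $n\le e^{gt_0}m$. The Li--Yau inequality~\cite[Theorem~1.1]{LY} states that $\Delta\log e^{s\Delta}f\ge-d/(2s)$ for positive $f$ on a smooth bounded convex domain. If $\tau=2t_0$, it gives
\[
\Delta u^0\le\frac{d}{2t_0-t}\qquad\text{for }0\le t\le t_0.
\]
If $\tau=T$, then $u^0=0$ and the same inequality holds. Set
\[
B(t):=Me^{gt_0}\Big(\frac{2t_0}{2t_0-t}\Big)^d,\qquad\text{so that }B'=\frac{d}{2t_0-t}B.
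\]
We have $n(\cdot,0)\le B(0)$. Where $n>B$ we have $m>M$, so the right side of~\eqref{EQ:n} is at most $nd/(2t_0-t)$. Applying (C) to $n-B$ gives $n(\cdot,t_0)\le2^de^{gt_0}M$.

\emph{The bound on $w$.} On $[t_0,\tau]$ set
\[
\beta(t):=Me^{g(\tau-t)}(\tau/t)^d\ge M,\qquad\text{so that }-\beta'=(g+d/t)\beta.
\]
We have $w(\cdot,\tau)=0$. Where $w>\beta$ we have $m>M$ and hence $F(m)\ge0$. At such points Lemma~\ref{LEM:LY} gives $-\Delta v=R-F(m)\le g+d/t$, so the right side of~\eqref{EQ:w} is at most $(g+d/t)w$. Applying (C) backward to $w-\beta$ gives $w(\cdot,t_0)\le\beta(t_0)\le2^de^{gt_0}M$.

Adding the two bounds proves the lemma for $0<t_0<T$, and the endpoints follow by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:General}]
If $g=0$, then~\eqref{EQ:General} is clear. Otherwise let $h:=2d/g$. By Lemma~\ref{LEM:Short}, $m\le C_dM$ for $t\le\min(h,T)$. This proves~\eqref{EQ:General} if $h\ge T$. If $h<T$, then~\eqref{EQ:LY} gives
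\[
F(m^*)\le F(C_dM)+\tfrac12\big(F(m^*)-F(M)\big),
\]
which is~\eqref{EQ:General}. If $zF'(z)$ is nondecreasing, then $s\mapsto F(e^s)$ is convex. Hence $2F(C_dM)-F(M)\le F(C_d^2M)$, and $m^*\le C_d^2M$.
\end{proof}

We can now finish the proof of Theorem~\ref{THM:Exist}. Let $F$ be unbounded, and choose $N\ge C_dM$ with $F(N)>2F(C_dM)-F(M)$. Take a bounded admissible cost that agrees with $F$ on $[0,N]$. Its solution satisfies $m<N$ by~\eqref{EQ:General}, so it is also a solution for $F$.

\subsection{Concave and convex costs}\label{SEC:Suff}

\begin{proof}[Proof of (i)$\Rightarrow$(ii) in Theorem~\ref{THM:Max}]
We show that $m^*=\max m_0$ for every $m_0\in\cP_M$ and every horizon. The monotonicity of $\max m(\cdot,t)$ then follows by restarting the system at an intermediate time.

Assume first that $F$ is concave on $[0,\infty)$. By~\eqref{EQ:Y}, $\cL^-Y\le\kappa(F(m^*)-Y)$. Also $Y=F(m)\le F(m^*)$ at time $T$. So (C) gives $Y\le F(m^*)$ on $Q$. It follows that
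\begin{equation}\label{EQ:mY}
\partial_tm-\Delta m-\nabla u\cdot\nabla m=\tfrac12m\,(Y-F(m))\le C(m^*-m)
\end{equation}
for some constant $C$. By (C), $m^*-m\ge e^{-Ct}(m^*-\max m_0)$. Evaluating at a maximum point of $m$ gives $m^*=\max m_0$.

Now let $F$ be concave only on $[0,M]$, and suppose that $\max m_0<M$. Choose a smooth cutoff $0\le\chi\le1$ with $\chi=1$ on $[0,\max m_0]$ and $\chi=0$ on $[M,\infty)$. Let $F_1$ agree with $F$ near $0$ and satisfy $F_1''=\chi F''$. Then $F_1$ is concave, and it is admissible because $F_1'\ge F'(M)$. Its solution satisfies $m\le\max m_0$, and $F_1=F$ on that range. So it is the solution for $F$.

If $\max m_0=M$, apply this to $(1-\varepsilon)m_0+\varepsilon$. The resulting solutions satisfy $m\le M$. They therefore solve the system for one fixed bounded cost, and so they are bounded in $C^{2+\alpha,1+\alpha/2}(Q)$. By compactness and uniqueness they converge uniformly to the solution starting from $m_0$.
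\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{THM:Min}]
Let $d=1$ and let $F$ be convex, normalized by $F(0)=0$. Then $b:=mF'(m)-F(m)\ge0$. In one dimension $|D^2u|^2=\frac14(Y-F(m))^2$, so~\eqref{EQ:Y} gives
\begin{equation}\label{EQ:Y1}
\cL^-Y\ge\tfrac12(Y+b)(F(m)-Y),\qquad\partial_\nu Y=0.
\end{equation}
Since $bF(m)\ge0$, the right side is at least $\frac12(F(m)-Y-b)Y$, a bounded function times $Y$. As $Y(\cdot,T)>0$, (C) gives $Y\ge0$.

The coefficient $Y+b$ in~\eqref{EQ:Y1} is therefore nonnegative. With $m_*:=\min_Qm$, we get $\cL^-Y\ge\frac12(Y+b)(F(m_*)-Y)$, and (C) gives $Y\ge F(m_*)$. The middle expression in~\eqref{EQ:mY} is then at least $-C(m-m_*)$. Hence $m-m_*\ge e^{-Ct}(\min m_0-m_*)$, which forces $m_*=\min m_0$.
\end{proof}

\subsection{Necessity of the conditions on $F''$}

We construct initial densities that oscillate at many scales around one point. Each scale makes a contribution to $\Delta u$ with the sign of $F''$, and these contributions add up.

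\begin{lemma}\label{LEM:Scales}
Let $0<\ell<1<M$, $c\in(\ell,M)$ and $x_0\in\Omega$.
\begin{itemize}
\item[(a)] If $F''(c)>0$, there is $m_0\in\cP$ with $\ell\le m_0\le M$, $m_0=M$ near $x_0$, and $\Delta u(x_0,0)>0$.
\item[(b)] If $F''(c)<0$, there is $m_0\in\cP$ with $\ell\le m_0\le M$, $m_0=\ell$ near $x_0$, and $\Delta u(x_0,0)<0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following standard estimates for the Neumann semigroup on a smooth bounded domain. They follow from the Gaussian bounds on its kernel and the derivatives of the kernel; see also~\cite{Lu}. For $0<s\le T$,
\begin{gather*}
\|\Delta e^{s\Delta}f\|_\infty\le C\min\big(s^{-1}\|f\|_\infty,\ s^{-3/4}\|f\|_{C^{1/2}}\big),\qquad
\|e^{s\Delta}f\|_\infty\le Cs^{-d/2}\|f\|_{L^1},\\
\|e^{s\Delta}\nabla\cdot X\|_\infty\le Cs^{-1/2}\|X\|_\infty\quad\text{if }X\cdot\nu=0.
\end{gather*}

\emph{Step 1: reduction to the heat flow.} Define
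\[
J(m_0):=\int_0^T\big[\Delta e^{s\Delta}F(e^{s\Delta}m_0)\big](x_0)\,ds.
\]
The integrand is bounded, because $F(e^{s\Delta}m_0)$ is bounded in $C^2(\Ob)$ and satisfies the Neumann condition. We claim that
\begin{equation}\label{EQ:J}
|\Delta u(x_0,0)-J(m_0)|\le C_0\qquad\text{for all }m_0\in\cP_M,
\end{equation}
where $C_0$ depends only on $\Omega$, $T$, $F$ and $M$.

By Theorem~\ref{THM:General}, $F(m)$ is bounded uniformly over $m_0\in\cP_M$. By~\eqref{EQ:phi}, so is $\sup_t\|\nabla u(t)\|_{C^{1/2}}$. The formula
\[
m(s)=e^{s\Delta}m_0+\int_0^se^{(s-t)\Delta}\nabla\cdot(m\nabla u)(t)\,dt
\]
and the singular Gronwall inequality give $m\le C$, and then $\|m(s)-e^{s\Delta}m_0\|_\infty\le C\sqrt s$. Since
\[
u(0)=\int_0^Te^{s\Delta}\big[F(m(s))-\tfrac12|\nabla u(s)|^2\big]\,ds,
\]
the left side of~\eqref{EQ:J} is at most $C\int_0^T(s^{-1/2}+s^{-3/4})\,ds$. This proves the claim.

\emph{Step 2: adding one scale.} Let $m_0\in\cP$ take values in $[\ell,M]$ and equal $c$ near $x_0$. Let $\sigma\in C_c^\infty(\bbR^d)$ satisfy
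\begin{equation}\label{EQ:sigma}
\int\sigma=0,\qquad\ell\le c+\sigma\le M.
\end{equation}
For small $\varepsilon$, the function $m_0^\varepsilon:=m_0+\sigma((\cdot-x_0)/\varepsilon)$ belongs to $\cP$ and takes values in $[\ell,M]$. Let $\Gamma_\tau$ be the heat kernel of $\bbR^d$, and put $q(\cdot,\tau):=c+\Gamma_\tau*\sigma$. We claim that
\begin{equation}\label{EQ:j}
\lim_{\varepsilon\to0}\big(J(m_0^\varepsilon)-J(m_0)\big)=j(\sigma):=\int_0^\infty\!\!\int_{\bbR^d}\Gamma_\tau\,\Delta[F(q)]\,dy\,d\tau.
\end{equation}
Note that the limit does not depend on $m_0$.

Put $f_\varepsilon(s):=F(e^{s\Delta}m_0^\varepsilon)-F(e^{s\Delta}m_0)$. With $s=\varepsilon^2\tau$,
\[
J(m_0^\varepsilon)-J(m_0)=\int_0^{T/\varepsilon^2}\varepsilon^2\big[e^{s\Delta}\Delta f_\varepsilon(s)\big](x_0)\,d\tau.
\]
By the maximum principle and (A), the heat flow does not increase $\|\nabla m_0^\varepsilon\|_\infty=O(\varepsilon^{-1})$ or $\|\Delta m_0^\varepsilon\|_\infty=O(\varepsilon^{-2})$. So $\varepsilon^2\Delta f_\varepsilon$ is bounded independently of $\varepsilon$. Moreover $\|f_\varepsilon(s)\|_\infty\le Cs^{-d/2}\varepsilon^d=C\tau^{-d/2}$, and $e^{s\Delta}\Delta f_\varepsilon=\Delta e^{s\Delta}f_\varepsilon$. The integrand is therefore bounded by $C\min(1,\tau^{-1-d/2})$.

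Now fix $\tau$ and use the variable $y=(x-x_0)/\varepsilon$. As $\varepsilon\to0$ the boundary recedes to infinity. The rescaled Neumann kernel with pole $x_0$ converges to $\Gamma_\tau$ in $L^1$, and $e^{s\Delta}m_0^\varepsilon$ converges to $q(\cdot,\tau)$ in $C^2_{\rm loc}$. Also $\varepsilon^2\Delta F(e^{s\Delta}m_0)\to0$ uniformly. Dominated convergence gives~\eqref{EQ:j}.

\emph{Step 3: the sign of $j$.} We have
\[
\frac{d}{d\tau}\int\Gamma_\tau F(q)\,dy=\int\Gamma_\tau\big(2\Delta[F(q)]-F''(q)|\nabla q|^2\big)\,dy.
\]
Integration over $(0,\infty)$ gives
\[
2j(\sigma)=F(c)-F(c+\sigma(0))+\int_0^\infty\!\!\int\Gamma_\tau F''(q)|\nabla q|^2\,dy\,d\tau.
\]
Suppose that $F''(c)>0$. Choose $\sigma_1\not\equiv0$ satisfying~\eqref{EQ:sigma}, vanishing near $0$, and so small that $F''>0$ on the range of $q$. Then $j(\sigma_1)>0$. Choose also $\sigma_2$ satisfying~\eqref{EQ:sigma} with $c+\sigma_2=M$ near $0$. This is possible because a wide and shallow negative part makes the mean zero.

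\emph{Step 4: adding many scales.} Since $\ell<1<M$, there is $m^{(0)}\in\cP$ with values in $[\ell,M]$ that equals $c$ near $x_0$. Adding a sufficiently concentrated copy of $\sigma_1$ raises $J$ by at least $j(\sigma_1)/2$. The new density again equals $c$ near $x_0$, so the operation can be repeated. After $N$ repetitions, add a concentrated copy of $\sigma_2$. The resulting $m_0\in\cP$ takes values in $[\ell,M]$, equals $M$ near $x_0$, and satisfies
\[
J(m_0)\ge J(m^{(0)})+\tfrac N2j(\sigma_1)+j(\sigma_2)-1.
\]
For large $N$ this exceeds $C_0$, and~\eqref{EQ:J} proves (a). For (b), the same construction has $j(\sigma_1)<0$, and we take $c+\sigma_2=\ell$ near $0$. It yields $J(m_0)<-C_0$.
\end{proof}

If $m_0$ is constant near $x_0$, then $\partial_tm(x_0,0)=m_0(x_0)\Delta u(x_0,0)$. Suppose that $F$ is not concave on $[0,M]$. Choose $c\in(0,M)$ with $F''(c)>0$, and $0<\ell<\min(c,1)$. Part (a) gives $m_0\in\cP_M$ with $m(x_0,t)>M$ for small $t>0$. This proves (ii)$\Rightarrow$(i) in Theorem~\ref{THM:Max}.

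In the same way, if $F''(c)<0$ for some $c>0$, part (b) with $\ell<\min(c,1)$ and $M>\max(c,1)$ gives a solution with $\min_Qm<\min m_0$. This proves necessity in Theorem~\ref{THM:Min}. The last assertion of that theorem follows by combining it with Theorem~\ref{THM:Max} for all $M>1$.

\subsection{The measurements}

It remains to show that (ii) and (iii) in Theorem~\ref{THM:Max} are equivalent. If (ii) holds and $m_0\in\cP_M$, the solution for $F$ is also the solution for $\widetilde F$. This gives (iii).

For the converse we use the variational structure of the game~\cite{LL}. Put
\[
\cF(z):=\int_0^zF,\qquad\cI_F(u,m):=\iint_Q\Big(\tfrac12m|\nabla u|^2+\cF(m)\Big).
\]
Let $(u,m)$ be the solution for $(F,m_0)$, and write $\Phi_F(m_0):=\cI_F(u,m)$. Let $(\hat u,\hat m)$ be the solution for any admissible cost and any $\hat m_0\in\cP$. Differentiating $\int u\hat m$ in time gives
\[
\int_\Omega u(0)\hat m_0=\iint_Q\hat m\Big(F(m)+\nabla u\cdot\nabla\hat u-\tfrac12|\nabla u|^2\Big)\le\iint_Q\hat m\Big(F(m)+\tfrac12|\nabla\hat u|^2\Big),
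\]
with equality when $(\hat u,\hat m)=(u,m)$. Since $\cF$ is convex, it follows that
\begin{equation}\label{EQ:Support}
\cI_F(\hat u,\hat m)\ge\Phi_F(m_0)+\int_\Omega u(0)(\hat m_0-m_0).
\end{equation}

Let $m_0^s:=1+s(m_0-1)$ for $0\le s\le1$, and let $u^s$ be the corresponding value function. By~\eqref{EQ:Support}, the function $s\mapsto\Phi_F(m_0^s)$ has a supporting line at every $s\in[0,1]$, so it is convex and Lipschitz. The slope of this line is $\int u^s(0)(m_0-1)$, which equals $(W-V)(m_0^s)/s$ for $s>0$. Hence
\begin{equation}\label{EQ:Phi}
\Phi_F(m_0)=T\cF(1)+\int_0^1(W-V)(m_0^s)\,\frac{ds}s.
\end{equation}

Assume (iii), and choose an admissible $\widetilde F$ with $\widetilde F=F$ on $[0,M]$ and $\widetilde F>F$ on $(M,\infty)$. Let $m_0\in\cP_M$, and let $(\tilde u,\tilde m)$ be the solution for $(\widetilde F,m_0)$. All the densities $m_0^s$ lie in $\cP_M$. So~\eqref{EQ:Phi} and~\eqref{EQ:Support} give
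\[
\cI_{\widetilde F}(\tilde u,\tilde m)=\Phi_{\widetilde F}(m_0)=\Phi_F(m_0)\le\cI_F(\tilde u,\tilde m).
\]
The difference $\widetilde\cF-\cF$ vanishes on $[0,M]$ and is positive on $(M,\infty)$. Hence $\tilde m\le M$. Then $(\tilde u,\tilde m)$ is also the solution for $F$, and (ii) follows. This completes the proof of Theorem~\ref{THM:Max}.\hfill$\qed$

\subsection{A domain with a narrow neck}\label{SEC:Neck}

We prove Theorem~\ref{THM:Neck} with two rooms joined by a thin tube. Write $x=(x_1,y)\in\bbR\times\bbR^{d-1}$. Fix a smooth bounded convex domain $D$, symmetric under $x_1\mapsto-x_1$, that coincides with the cylinder $\{|y|<1\}$ for $|x_1|\le3$. Fix a smooth even function $0\le\theta\le1$ with $\theta=1$ on $[-1,1]$ and $\theta=0$ outside $[-2,2]$. For $0<r<1/e$ put
\[
\Psi(x_1,y):=\big(x_1,\ \lambda r^{\theta(x_1)}y\big),\qquad\Omega:=\Psi(D),\qquad T:=r^{-1/2},\qquad L:=\log(1/r).
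\]
Here $\lambda=\lambda(r)$ is chosen so that $|\Omega|=1$. It stays in a compact subset of $(0,\infty)$. Below, $c$ and $C$ denote positive constants independent of $r$.

Let $\omega:=(\lambda r^{\theta(x_1)})^{1-d}$ be the reciprocal of the Jacobian of $\Psi$. Then
\[
\int_\Omega f\omega=\int_Df\circ\Psi,\qquad\omega\ge c,\qquad|\nabla\omega|\le CL\omega,\qquad|D\Psi|\le CL.
\]
In the neck $\{|x_1|<1\}$, which is a straight cylinder, we have $\omega^{-1}\le Cr^{d-1}\le Cr$.

Fix a smooth odd function $\eta(x_1)$ with $|\eta|\le1$ and $\eta=1$ for $x_1\ge1$. Then $\partial_\nu\eta=0$ and $\int_\Omega\eta=0$, and $\int_\Omega\eta^2\ge\frac12$ for small $r$. Set $m_0:=1+a\eta$, where $a\in(0,1)$ is independent of $r$ and so small that $\|m_0-1\|_{C^{2+\alpha}}\le\delta$.

Suppose that a solution satisfies $m\le K$. Normalize $F(0)=0$, so that $0\le F(m)\le F(K)$ and $u\ge0$. Multiplying the equation for $u$ by $\omega$ and integrating gives
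\[
\int_\Omega u(0)\omega+\iint_Q\nabla u\cdot\nabla\omega+\frac12\iint_Q\omega|\nabla u|^2=\iint_Q\omega F(m)\le CT.
\]
By Young's inequality, $\iint_Q\omega|\nabla u|^2\le CL^2T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{EQ:Weighted}
\iint_Q\omega|\nabla u|\le CLT.
\end{equation}

It follows that little mass crosses the neck. Indeed, $\frac{d}{dt}\int m\eta=\int m(\Delta\eta-\nabla u\cdot\nabla\eta)$, and the integrand is supported in the neck. So for all $t$,
\[
\Big|\int_\Omega(m(t)-m_0)\eta\Big|\le Cr\iint_Q\omega(1+|\nabla u|)\le CrLT=Cr^{1/2}L.
\]
For small $r$ this gives $\int(m(t)-1)\eta\ge a/4$, and hence $\int(m(t)-1)^2\ge a^2/16$ for all $t$.

Let $E(t):=\int_\Omega u(t)(m(t)-1)$. Then $E(T)=0$, and since $F'\ge c$ on $[0,K]$,
\[
-E'(t)=\int_\Omega\Big[(F(m)-F(1))(m-1)+\tfrac12(m+1)|\nabla u|^2\Big]\ge c.
\]
Thus $E(t)\ge c(T-t)$. For an upper bound, let $\bar u(t)$ be the mean of $u(t)\circ\Psi$ over $D$. The Poincar\'e inequality on the fixed domain $D$ gives
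\[
E(t)=\int_\Omega(u-\bar u)(m-1)\le C\int_D|u\circ\Psi-\bar u|\le C\int_D|\nabla(u\circ\Psi)|\le CL\int_\Omega\omega|\nabla u|.
\]
Integrating in time and using~\eqref{EQ:Weighted}, we obtain $cT^2\le CL^2T$. This says that $r^{-1/2}\le C\log^2(1/r)$, which is false for small $r$.\hfill$\qed$

\section{Concluding remarks}\label{SEC:Conclusion}

On a convex domain, concavity of an admissible cost on $[0,M]$ is the exact condition under which initial densities bounded by $M>1$ keep that bound. For such a cost, the data~\eqref{EQ:Data} on $\cP_M$ are unchanged by admissible modifications of $F$ above $M$. Any reconstruction beyond $M$ must then come from a prior assumption, such as the analyticity used in~\cite{RSWZ}. For every other admissible cost, some modification above $M$ changes these data. These statements describe what the data depend on; they are not uniqueness theorems for smooth $F$.

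Three questions remain open. First, we do not know whether $\max_Qm\le C(d)\max m_0$ holds on convex domains for every admissible $F$. We proved it when $F$ is concave and when $zF'(z)$ is nondecreasing, but for a bounded non-concave cost~\eqref{EQ:General} may give no bound on $m$. Second, Lemma~\ref{LEM:Scales} shows that convexity of $F$ is necessary for a minimum principle on convex domains of any dimension, while our proof of sufficiency uses $d=1$. Third, Theorem~\ref{THM:Neck} uses domains that are far from convex. We do not know whether every non-convex domain violates the maximum principle for some concave cost.

{\small
\begin{thebibliography}{99}

\bibitem{AB} {\sc D.~G. Aronson and P.~B\'enilan}, {\em R\'egularit\'e des solutions de l'\'equation des milieux poreux dans $\bbR^N$}, C. R. Acad. Sci. Paris S\'er. A-B, 288 (1979), pp.~A103--A105.

\bibitem{CLLP} {\sc P.~Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A.~Porretta}, {\em Long time average of mean field games}, Netw. Heterog. Media, 7 (2012), pp.~279--301.

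\bibitem{CP} {\sc M.~Cirant and A.~Porretta}, {\em Long time behaviour and turnpike solutions in mildly non-monotone mean field games}, arXiv:2101.09965, (2021).

\bibitem{GS} {\sc D.~Gomes and T.~Seneci}, {\em Displacement convexity for first-order mean-field games}, arXiv:1807.07090, (2018).

\bibitem{Gu} {\sc O.~Gu\'eant}, {\em Mean field games equations with quadratic Hamiltonian: a specific approach}, Math. Models Methods Appl. Sci., 22 (2012), p.~1250022.

\bibitem{LL} {\sc J.-M. Lasry and P.-L. Lions}, {\em Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{LS} {\sc H.~Lavenant and F.~Santambrogio}, {\em Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games}, arXiv:1705.05658, (2017).

\bibitem{LY} {\sc P.~Li and S.-T. Yau}, {\em On the parabolic kernel of the Schr\"odinger operator}, Acta Math., 156 (1986), pp.~153--201.

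\bibitem{Li} {\sc G.~M. Lieberman}, {\em Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{LLZ} {\sc H.~Liu, C.~W.~K. Lo, and S.~Zhang}, {\em Decoding a mean field game by the Cauchy data around its unknown stationary states}, arXiv:2405.18943, (2024).

\bibitem{LMZ} {\sc H.~Liu, C.~Mou, and S.~Zhang}, {\em Inverse problems for mean field games}, Inverse Problems, 39 (2023), p.~085003.

\bibitem{LZ} {\sc H.~Liu and S.~Zhang}, {\em Inverse boundary problem for a mean field game system with probability density constraint}, arXiv:2402.13274, (2024).

\bibitem{Lu} {\sc A.~Lunardi}, {\em Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser, 1995.

\bibitem{Po} {\sc A.~Porretta}, {\em Regularizing effects of the entropy functional in optimal transport and planning problems}, arXiv:2203.04856, (2022).

\bibitem{RSWZ} {\sc K.~Ren, N.~Soedjak, K.~Wang, and H.~Zhai}, {\em Reconstructing a state-independent cost function in a mean-field game model}, arXiv:2402.09297, (2024).

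\end{thebibliography}
}

\end{document}
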